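# Log-Odds Pooling Is Exactly Minimax for Arbitrary State Spaces and Unknown Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Peng and Tang (2026) study how to combine two Bayesian forecasts when the latent probability of the event takes one of two unknown values. They find numerically that log-odds pooling is nearly optimal under the squared loss. We let the latent probability have an arbitrary unknown distribution, let the signals be dependent, and let the user's loss be unknown as well. We assume only that the signals and the outcome are affiliated, which holds automatically in the conditionally independent two-state model.

We solve this problem exactly. The geometric mean of the two odds has regret at most $3-2\sqrt2$ times the user's expected stake, simultaneously for all affiliated information structures and all bounded proper losses. No deterministic aggregator has a smaller constant, even with conditionally independent signals and the known state space $\{0,1\}$. Every optimal aggregator equals the geometric mean whenever the two odds are within a factor $3+2\sqrt2$ of each other. Without an order assumption, four states already raise the constant to $1/2$, which is what following a single expert guarantees. All proofs are analytic.

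## 1 Introduction

A river authority receives two flood probabilities and must publish one. Both forecasters observe noisy indicators of an underlying flood risk. That risk varies continuously, the indicators overlap, and the authority does not know their joint distribution. The published number is then used by farmers, insurers and emergency planners, who attach very different costs to false alarms. Which number should the authority publish?

Robust forecast aggregation, introduced by Arieli, Babichenko and Smorodinsky (2018), judges a rule by its worst-case regret against a Bayesian who knows the model and sees both signals. In their formulation, the state is the outcome itself. Chen, Peng and Tang (2026) observed that signals usually concern a latent probability whose possible values are unknown, and they proposed log-odds pooling for this setting. For conditionally independent signals and the squared loss, they place the minimax regret between $0.023379$ and $0.025512$. The upper bound comes from a numerical search.

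Their latent probability takes only two values, and their analysis depends on this: it reduces each expert to two signals and the problem to seven parameters. Two questions remain. Does log-odds pooling still work when the state space is unrestricted? Is there a robust aggregation problem that it solves exactly?

### 1.1 Our Contributions

We answer both questions affirmatively. We work with *affiliated* structures, the standard model of positively dependent information (Milgrom and Weber, 1982). This class includes every conditionally independent (CI) two-state structure. It also includes every CI structure with the monotone likelihood ratio property (MLRP), for any state space and prior.

Our main result (Theorem 3.2) is that averaging the two log-odds has regret at most $3-2\sqrt2\approx0.1716$ times the expected stake. This holds for every affiliated structure and every bounded proper loss. For losses with values in $[0,1]$, the stake is at most one. For the zero-one loss, the theorem says that **following the more confident of two affiliated experts exceeds the Bayes error by at most $3-2\sqrt2$**.

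The constant is optimal, and it determines the rule whenever the experts' odds are within a factor $3+2\sqrt2$ (Theorem 3.7). In particular, the simple average and all other log-odds weights are strictly suboptimal. The lower bound uses only CI signals and the states $\{0,1\}$. So when the loss is unknown, ignorance of the state space has no further worst-case cost. This contrasts with the strict separation that Chen, Peng and Tang establish for the squared loss.

| Information structures | Squared loss (earlier work) | All bounded proper losses, per unit of stake (this paper) |
|---|---|---|
| CI, states $\{0,1\}$ | $[0.022542,\ 0.022599]$ | $3-2\sqrt2$ |
| CI, two unknown states | $[0.023379,\ 0.025512]$ | $3-2\sqrt2$ |
| CI with MLRP, arbitrary states | — | $3-2\sqrt2$ |
| Affiliated | — | $3-2\sqrt2$ |
| Blackwell-ordered | $(5\sqrt5-11)/8$ | $3-2\sqrt2$ |
| General | $1/4$ | $1/2$, already for CI with four states |

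*Table 1: Minimax regret for two experts. The two columns use different criteria.*

Our guarantee applies to the squared loss, but it is not tight for that particular loss and does not close the gaps in the middle column.

### 1.2 Related Work

The closest work is Chen, Peng and Tang (2026), from which we take the latent-probability model and the log-odds family. Arieli et al. (2018) and Guo et al. (2025) treat known binary states under the squared loss. Our lower-bound instances are of the kind used by Arieli et al. Neyman and Roughgarden (2022) obtain squared-loss approximation ratios under an informational substitutes condition. Guo, Li and Mu (2026) study a max-min benchmark based on calibration alone.

The constant $3-2\sqrt2$ appears in Pan, Chen and Kong (2023). There it is the minimax zero-one regret for two identically distributed CI experts who observe binary signals about a binary state and report only recommended actions. Our upper bound concerns probability reports, and allows heterogeneous and dependent experts, arbitrary signals and states, and all bounded proper losses.

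Logarithmic pooling has axiomatic support (Genest, 1984) and empirical support (Satopää et al., 2014). It also has a max-min property specific to the logarithmic score (Neyman and Roughgarden, 2023). Evaluating one forecast under all bounded proper losses follows Kleinberg et al. (2023), and the decomposition into threshold losses goes back to Schervish (1989). We know of no earlier minimax regret result for two affiliated forecasters.

## 2 Preliminary

Throughout, $a_+=\max(a,0)$ and
$$\kappa=\sqrt2-1,\qquad r=\kappa^2=3-2\sqrt2 .$$
Note that $1-r=2\kappa$ and $r>1/6$.

**Information structure.** An information structure $\pi$ is a joint law of a state $\theta\in[0,1]$ and two real-valued signals $s_1,s_2$. Given these, the outcome $\omega\in\{0,1\}$ is Bernoulli with mean $\theta$. The prior mean is $\mu=\Pr[\omega=1]$. Expert $i$ reports $x_i=\Pr[\omega=1\mid s_i]$, and the omniscient forecast is $y=\Pr[\omega=1\mid s_1,s_2]$.

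A nonnegative function $m$ on a product of ordered sets is MTP$_2$ if $m(a)m(b)\le m(a\wedge b)m(a\vee b)$ for all $a,b$. In two variables we write TP$_2$. Products of MTP$_2$ functions are MTP$_2$, and integrating out a coordinate against a $\sigma$-finite measure preserves the property (Karlin and Rinott, 1980).

**Definition 2.1.** A structure is *affiliated* if, whenever each signal is quantized into finitely many intervals, the joint mass function of $\omega$ and the two quantized signals is MTP$_2$. We write $\Pi_{\rm AF}$ for this class.

By the facts just cited, it suffices that $(\omega,s_1,s_2)$ have an MTP$_2$ density with respect to a product measure.

**Proposition 2.2.** *Suppose the signals are independent given $\theta$, with densities $\pi_i(s\mid\theta)$ that are TP$_2$ in $(s,\theta)$ (the MLRP). Then the structure is affiliated for every prior. Every CI structure with two states has this form after relabeling signals.*

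*Proof.* The function $\theta^\omega(1-\theta)^{1-\omega}\pi_1(s_1\mid\theta)\pi_2(s_2\mid\theta)$ is a product of TP$_2$ functions. Integrating out $\theta$ proves the first claim. With two states, relabel each signal by the posterior probability it assigns to the higher state. This leaves $x_1,x_2,y$ unchanged, and the likelihood ratio increases with the label. ∎

**Aggregation and loss.** An aggregator is a measurable function $f:[0,1]^2\to[0,1]$. A loss $\ell:[0,1]\times\{0,1\}\to\mathbb R$ is *proper* if, for every $y$, the expected loss $\bar\ell(x,y)=y\ell(x,1)+(1-y)\ell(x,0)$ is minimized at $x=y$. Any decision maker with bounded payoffs who best-responds to the forecast induces a bounded proper loss. The regret is
$$\mathrm{Reg}(f\mid\pi,\ell)=\mathbb E\big[\ell(f(x_1,x_2),\omega)-\ell(y,\omega)\big].$$

To put different losses on one scale, we use the expected cost of being certain and wrong rather than certain and right:
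$$\mathrm{Stake}(\pi,\ell)=\mathbb E\big[\ell(1-\omega,\omega)-\ell(\omega,\omega)\big].$$
The stake equals $1$ for the squared and zero-one losses. For a class $\Pi$ of structures, let $\mathcal R_\Pi[f]$ be the supremum of $\mathrm{Reg}/\mathrm{Stake}$ over $\pi\in\Pi$ and bounded proper losses with positive stake.

**Reduction to thresholds.** It is enough to control users who act when the forecast crosses a threshold.

**Lemma 2.3.** *Fix $\pi$ and write $f=f(x_1,x_2)$. Suppose that $y=f$ almost surely on the event $f\in\{0,1\}$, and that for all $t\in(0,1)$,*
$$\mathbb E\big[(y-t)_+\mathbf 1\{f<t\}+(t-y)_+\mathbf 1\{f>t\}\big]\le r\big((1-t)\mu+t(1-\mu)\big).\tag{1}$$
*Then $\mathrm{Reg}(f\mid\pi,\ell)\le r\cdot\mathrm{Stake}(\pi,\ell)$ for every bounded proper $\ell$.*

Appendix A gives the proof.

## 3 An Optimal Prior-Agnostic Aggregation Strategy

### 3.1 The Log-Odds Aggregation Function

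**Definition 3.1.** The *geometric pool* is
$$f_{1/2}(x_1,x_2)=\frac{\sqrt{x_1x_2}}{\sqrt{x_1x_2}+\sqrt{(1-x_1)(1-x_2)}}.$$
We give it the value $1/2$ at $(0,1)$ and $(1,0)$, which occur with probability zero.

Its log-odds are the average of the experts' log-odds, so it is the member $\alpha=1/2$ of the family of Chen, Peng and Tang.

**Why unknown states are difficult.** Take $t=1/2$, and consider the signal profiles on which $f_{1/2}\le1/2<y$. Let $N$ and $A$ be the probabilities of such a profile occurring together with $\omega=1$ and $\omega=0$, respectively. For CI signals and states $\{0,1\}$, Bayes' rule gives $N^2\le(1-\mu)A$, and $N-A\le r$ follows from the AM–GM inequality.

The inequality $N^2\le(1-\mu)A$ fails even with two unknown states. The structure with states $\{0,5/6\}$ in the lower bound of Chen, Peng and Tang has $N=5/32$, $A=1/32$ and $1-\mu=7/12$. With more states, the rule can also err in both directions within one structure. Our proof shows that affiliation forces enough additional probability mass to pay for both effects.

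### 3.2 Establishing the Regret Bounds

**Upper bound analysis.**

**Theorem 3.2.** *For every affiliated $\pi$ and every bounded proper $\ell$,*
$$\mathrm{Reg}(f_{1/2}\mid\pi,\ell)\le(3-2\sqrt2)\,\mathrm{Stake}(\pi,\ell).$$

The theorem reduces to a matrix inequality. Call two strictly positive matrices $P,Q$ of the same size an *affiliated pair* if both are TP$_2$ and the entrywise ratio $L=P/Q$ is nondecreasing in each index. We treat the matrices as measures on cells. They represent the masses of $\omega=1$ and $\omega=0$, with rows indexed by $s_1$ and columns by $s_2$. The experts' odds are
$$o_i=\frac{P(\text{row }i)}{Q(\text{row }i)},\qquad o'_j=\frac{P(\text{column }j)}{Q(\text{column }j)}.$$

We repeatedly use the following standard consequence of TP$_2$: on any interval of columns, the normalized rows of $Q$ increase stochastically with the row index. The same holds with rows and columns exchanged. Since $o_i$ and $o'_j$ are $Q$-averages of $L$, both are nondecreasing.

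**Proposition 3.3.** *For an affiliated pair, let*
$$E^+=\{(i,j):L(i,j)>1>o_io'_j\},\qquad E^-=\{(i,j):L(i,j)<1<o_io'_j\}.$$
*Then $(P-Q)(E^+)+(Q-P)(E^-)$ is at most $r$ times the total mass of $P+Q$.*

The proof has three steps. Step 1 is an inequality for monotone functions of one variable. Step 2 uses it to bound errors in one direction. Step 3 combines errors in opposite directions.

**Step 1: an averaging inequality.**

**Lemma 3.4.** *For finitely many indices $j$, let $w_j>0$, let $0<n_j\le t_j\le1$, and let $\Lambda_j:(0,1]\to(0,\infty)$ be a nondecreasing step function. Put*
$$O(z)=\sum_jw_j\Lambda_j(z),\qquad g_j=\frac{(6n_j-1)_+^2}{25\,t_j\int_{t_j-n_j}^{t_j}dz/\Lambda_j(z)}.$$
*Then $\sum_jw_jg_j/O(t_j)\le1$.*

*Proof.* Let $\Phi(t)=(6t-1)_+^2/(25t^2)$, which is nondecreasing. Only indices with $n_j>1/6$ have $g_j>0$, and we may assume there is one. Among their values $t_j$, choose $t_*$ maximizing $\Phi(t)/O(t)$. Then $t_*>1/6$. Put $\gamma=(11t_*-1)/(25t_*^2)$, so that
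$$\Phi(t_*)+\gamma(1-t_*)=1.$$

We need three elementary bounds:
$$\Phi(t)\le\tfrac{32}{25}t,\qquad \gamma\ge\tfrac{32}{25}(1-t_*),\qquad \gamma(1+3t_*)\ge\tfrac{32}{25}.\tag{2}$$
The first follows from $32t^3-(6t-1)^2=(2t-1)^2(8t-1)$. The second holds because $32t^3-32t^2+11t-1$ is increasing and is positive at $1/6$. The third is equivalent to $t_*^2+8t_*-1\ge0$.

Fix an index with $n_j>1/6$ and drop the subscript. We claim that
$$g\le\Phi(t)\Lambda(t_*)+\gamma\int_{t_*}^{\max(t,t_*)}\Lambda .\tag{3}$$
Cauchy–Schwarz gives $g\le\frac{\Phi(n)}t\int_{t-n}^t\Lambda$. Also, by (2),
$$\frac{\Phi(v)}t\le\tfrac{32}{25}\Big(1-\frac{t_*}t\Big)\le\gamma\qquad\text{whenever }0<v\le t-t_*.\tag{4}$$

If $t\le t_*$, then $g\le\Phi(t)\Lambda(t_*)$, so (3) holds. If $t-n\ge t_*$, then (3) follows from (4) with $v=n$.

In the remaining case, write $n=u+v$ with $v=t-t_*>0$ and $0<u\le t_*$. Then $\int_{t-n}^t1/\Lambda\ge u/\Lambda(t_*)+\int_{t_*}^t1/\Lambda$. By Cauchy–Schwarz, the product of this quantity and the right side of (3) is at least $(\sqrt{u\Phi(t)}+v\sqrt\gamma)^2$. It therefore suffices to show
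$$\frac{6(u+v)-1}{5\sqrt t}\le\sqrt{u\Phi(t)}+v\sqrt\gamma .$$
The left side is linear in $u$ and the right side is concave, so we check the endpoints. At $u=0$, the inequality follows from (4). At $u=t_*$, it is equivalent to $\Phi(t)\le\gamma(\sqrt t+\sqrt{t_*})^2$. This follows from (2), because $(\sqrt t+\sqrt{t_*})^2\ge t+3t_*\ge t(1+3t_*)$. Thus (3) holds.

Divide (3) by $O(t_j)$. The choice of $t_*$ and the monotonicity of $O$ give
$$\frac{g_j}{O(t_j)}\le\Phi(t_*)\frac{\Lambda_j(t_*)}{O(t_*)}+\gamma\int_{t_*}^1\frac{\Lambda_j(z)}{O(z)}\,dz .$$
This also holds when $g_j=0$. Multiplying by $w_j$ and summing gives the bound $\Phi(t_*)+\gamma(1-t_*)=1$. ∎

**Step 2: errors in one direction.** Let $I$ and $J$ be intervals of rows and columns of an affiliated pair, and let $R=\{(i,j):i\le\max I,\ j\le\max J\}$. For $i\in I$ and $j\in J$, define the restricted odds
$$\bar o_i=\frac{P(\{i\}\times J)}{Q(R\cap\text{row }i)},\qquad \bar o'_j=\frac{P(I\times\{j\})}{Q(R\cap\text{column }j)}.$$

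**Lemma 3.5.** *Let $E\subseteq I\times J$. Suppose that each nonempty column of $E$ is an interval of rows, and that its top row $b_j$ is nonincreasing in $j$. If $\bar o_i\bar o'_j\le K$ on $E$, then*
$$6P(E)-P(I\times J)\le5\sqrt{K\,Q(E)\,Q(R)} .$$

*Proof.* For $j\in J$, let $F_j(i)=\sum_{i'\in I,\,i'\le i}P(i',j)$ and $X_j=F_j(\max I)$. Call a column *active* if it meets $E$. For active $j$, let $N_j$ and $A_j$ be the $P$-mass and $Q$-mass of its part in $E$, and put
$$D_j=F_j(b_j),\qquad \delta_j=\frac{(6N_j-X_j)_+^2}{25A_j}.$$
The left side of the lemma is at most $5\sum_j\sqrt{A_j\delta_j}$. By Cauchy–Schwarz, it suffices to prove $\sum_j\delta_j\le KQ(R)$.

The function $u\mapsto L(u,j)\mathbf 1\{u\in I\}$ is nondecreasing on the rows of $R$. Its $Q$-average over $u\le b_j$ in column $j$ is therefore at most $\bar o'_j\le K/\bar o_{b_j}$. That is,
$$D_j\le\frac K{\bar o_{b_j}}\sum_{u\le b_j}Q(u,j).$$
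Multiply by $\delta_j/D_j$, sum over $j$, and exchange the sums. It then suffices to show that, for every row $u$ of $R$,
$$\sum_{j\text{ active},\ b_j\ge u}w_j\,\frac{\delta_j/D_j}{\bar o_{b_j}}\le1,\qquad\text{where }w_j=\frac{Q(u,j)}{Q(R\cap\text{row }u)}.\tag{5}$$

*A common quantile scale.* For $i\in I$, let $j_i$ be the largest active column with $b_j\ge i$, or $\min J$ if there is none. Define
$$c_{\max I}=1,\qquad c_{i-1}=c_i\,\frac{F_{j_i}(i-1)}{F_{j_i}(i)} .$$
The numbers $c_i$ increase strictly from $c_{\min I-1}=0$ to $1$.

Since $P$ is TP$_2$, the ratio $F_j(i-1)/F_j(i)$ is nonincreasing in $j$. For active $j$, we have $j_i\le j$ when $i>b_j$, and $j_i\ge j$ when $i\le b_j$. Writing $t_j=c_{b_j}$ and multiplying ratios, we obtain
$$t_j\ge\frac{D_j}{X_j},\qquad\qquad \frac{c_i}{t_j}\le\frac{F_j(i)}{D_j}\quad(i\in I,\ i\le b_j).\tag{6}$$

*Applying Lemma 3.4.* Fix $u$, and let $i(z)=\min\{i\in I:c_i\ge z\}$. For the columns in (5), set
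$$\Lambda_j(z)=L\big(\max(i(z),u),\,j\big),\qquad n_j=t_jN_j/D_j .$$
Let $\iota_j(z)=\min\{i\in I:F_j(i)\ge zD_j\}$. By (6), $\iota_j(z)\le i(zt_j)$ for $z\in(0,1]$. Hence
$$\frac{A_j}{D_j}=\int_{1-N_j/D_j}^1\frac{dz}{L(\iota_j(z),j)}\ \ge\ \frac1{t_j}\int_{t_j-n_j}^{t_j}\frac{dz}{\Lambda_j(z)} .$$
Also by (6), $(6N_j-X_j)/D_j\le(6n_j-1)/t_j$. Together these give $\delta_j/D_j\le g_j$.

Finally, $i(t_j)=b_j\ge u$, so
$$O(t_j)\le\sum_{v\in J}\frac{Q(u,v)}{Q(R\cap\text{row }u)}\,L(b_j,v)\le\bar o_{b_j}.$$
The last inequality holds because $v\mapsto L(b_j,v)\mathbf 1\{v\in J\}$ is nondecreasing on the columns of $R$, and row $b_j$ of $Q$ stochastically dominates row $u$. Lemma 3.4 now yields (5). ∎

**Step 3: errors in both directions.** For $p,q\ge0$, let
$$\Psi(p,q)=(\kappa-p)_+^2+p(p+r)q^2 .$$
For $p>0$, let $h(p)=p-(p-\kappa)_+^2/p$. The following scalar inequality is proved in Appendix B.

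**Lemma 3.6.** *For $p>0$ and $q,Y\ge0$,*
$$h(p)Y^2-(p+r)(Y^4+2qY^3)\le\Psi(q,p).$$

*Proof of Proposition 3.3.* Exchanging $P$ with $Q$ and reversing both orders produces another affiliated pair and exchanges $E^+$ with $E^-$. We call this operation the *reflection*. We may assume that $E^+\cup E^-$ is nonempty.

*Blocks.* Both $L(i,j)$ and $o_io'_j$ are nondecreasing, so every cell of $E^+$ is incomparable with every cell of $E^-$. In particular, no column meets both sets.

Partition the columns into intervals $J_1<\dots<J_m$ such that each meets exactly one of $E^+$ and $E^-$, alternately. Let $E_k$ be the part of $E^+\cup E^-$ in the columns $J_k$. By incomparability, every cell of $E_k$ has a strictly larger row index than every cell of $E_{k+1}$. So the rows can be partitioned into intervals $I_1>\dots>I_m$ with $E_k\subseteq I_k\times J_k$. Let $\mathcal K^\pm=\{k:E_k\subseteq E^\pm\}$.

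Write $P_k$ and $Q_k$ for the masses of $I_k\times J_k$. For $k<l$, write $T_{kl}=T_{lk}=P(I_k\times J_l)$. Define
$$Z=\sum_{k\in\mathcal K^+}Q_k+\sum_{k<l}Q(I_l\times J_k),\qquad B=\sum_{k<l}P(I_l\times J_k),$$
$$Z'=\sum_{k\in\mathcal K^-}P_k+\sum_{k<l}P(I_k\times J_l),\qquad B'=\sum_{k<l}Q(I_k\times J_l).$$
The reflection exchanges $(Z,B)$ with $(Z',B')$. The total mass of $P+Q$ is
$$\sum_{k\in\mathcal K^+}P_k+\sum_{k\in\mathcal K^-}Q_k+Z+Z'+B+B'.\tag{7}$$

*One block.* Fix $k\in\mathcal K^+$ and consider the restricted odds of $I_k\times J_k$. For $i\in I_k$ and $l<k$, the TP$_2$ property gives
$$P(\{i\}\times J_l)\ge P(\{i\}\times J_k)\,P_l/T_{kl}.$$
Discarding the columns beyond $J_k$ can only lower $o_i$. This fact and its analogue for columns give, on $I_k\times J_k$,
$$o_i\ge\bar o_i\Big(1+\sum_{l<k}\frac{P_l}{T_{kl}}\Big),\qquad o'_j\ge\bar o'_j\Big(1+\sum_{l>k}\frac{P_l}{T_{kl}}\Big).$$

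Each nonempty column $j$ of $E_k$ is an interval whose top is the last row with $o_io'_j<1$, and this top is nonincreasing in $j$. Thus Lemma 3.5 applies with $K^{-1}=1+\sum_{l\ne k}P_l/T_{kl}$, and its rectangle satisfies $Q(R)\le Z$. Setting
$$N_k=\tfrac15\big(6P(E_k)-P_k\big)_+\le P_k,\qquad A_k=Q(E_k),$$
we obtain
$$A_kZ\ge N_k^2\Big(1+\sum_{l\ne k}\frac{P_l}{T_{kl}}\Big).\tag{8}$$
Since $r>1/6$ and $1-r=2\kappa$, we also have
$$(P-Q)(E_k)\le N_k+\tfrac16(P_k-N_k)-A_k\le2\kappa N_k+rP_k-A_k.\tag{9}$$

For $k\in\mathcal K^-$, define $N_k$ and $A_k$ by reflection. Let $N,A$ be the sums of $N_k,A_k$ over $\mathcal K^+$, and let $N',A'$ be the sums over $\mathcal K^-$. By (7), (9) and the reflection of (9), it suffices to prove $G+G'\le0$, where
$$G=2\kappa N-rZ-A-rB,\qquad G'=2\kappa N'-rZ'-A'-rB'.$$

If $m=1$, we may assume that $\mathcal K^-$ is empty. Then $G'=0$, and (8) gives $A+rZ\ge2\kappa N$, as required. So let $m\ge2$. Then $Z,Z'>0$, and we put $p=N/Z$ and $q=N'/Z'$. We claim that
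$$G\le Z'\,\Psi(q,p)-Z\,\Psi(p,q).\tag{10}$$
The right side changes sign under the reflection. Adding (10) to its reflection therefore proves the proposition.

*Proof of (10).* If $N=0$, then $G\le-rZ=-Z\Psi(0,q)$, and (10) holds. Otherwise, define $d\in[0,1)$ and $W$ by
$$\sum_{k\in\mathcal K^+}N_k^2=(1-d)N^2,\qquad W=\sum_{k\in\mathcal K^+}\sum_{l\ne k}\frac{N_k^2P_l}{T_{kl}}.$$
Summing (8) gives $AZ\ge(1-d)N^2+W$.

By TP$_2$, $B\ge\sum_{k<l}P_kP_l/T_{kl}$. The total coefficient of $1/T_{kl}$ in $W$ is at most $NP_kP_l$, so $B\ge W/N$. Consequently,
$$G\le-Z(p-\kappa)^2+p\,dN-(p+r)\,W/N.\tag{11}$$

Next we bound $W$ from below by considering two kinds of pairs.

- For $k<l$ both in $\mathcal K^+$, the coefficient of $1/T_{kl}$ is at least $N_kN_l(N_k+N_l)\ge(2N_kN_l)^2/N$. The numbers $2N_kN_l$ sum to $dN^2$ over these pairs.
- For $k\in\mathcal K^+$ and $l\in\mathcal K^-$, the reflection of (8) gives $P_l\ge A_l\ge N_l^2/Z'$. So the coefficient is at least $(N_kN_l)^2/Z'$.

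Since $\sum_{k<l}T_{kl}\le Z'$, Cauchy–Schwarz gives
$$WZ'\ge\big(dN^{3/2}+NN'/\sqrt{Z'}\big)^2 .$$
Put $Y=\sqrt{dN/Z'}$. Expanding the square and using $d\ge d^{3/2}$, we get
$$W/N\ge Z'(Y^4+2qY^3)+Zpq^2 .$$
Moreover, $Z\ge dN/p$, so
$$Z(p-\kappa)^2\ge Z(\kappa-p)_+^2+dN\,(p-\kappa)_+^2/p .$$
Substituting both bounds into (11) gives
$$G\le Z'\big[h(p)Y^2-(p+r)(Y^4+2qY^3)\big]-Z\,\Psi(p,q).$$
Lemma 3.6 now gives (10). ∎

*Proof of Theorem 3.2.* We verify the hypotheses of Lemma 2.3. If $f_{1/2}\in\{0,1\}$, then some expert reports that value, so $y=f_{1/2}$ almost surely on this event. It remains to prove (1).

First suppose that the signals are finite and the mass function $m(\omega,i,j)$ is strictly positive. Then $P=(1-t)\,m(1,\cdot,\cdot)$ and $Q=t\,m(0,\cdot,\cdot)$ form an affiliated pair with total mass $(1-t)\mu+t(1-\mu)$. At each cell, $P-Q$ equals $y-t$ times the probability of the cell, and $o_io'_j-1$ has the sign of $f_{1/2}-t$. So Proposition 3.3 is exactly (1).

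For a finite structure with zeros, pass each of the three coordinates through the Markov kernel proportional to $\varepsilon^{(a-a')^2}$, with $0<\varepsilon<1$. This kernel is TP$_2$, so the result is strictly positive and affiliated. As $\varepsilon\to0$, the prior mean converges, and so do the forecasts on every cell of positive limiting probability. The integrand in (1) is nonnegative and lower semicontinuous in $(f,y)$, so (1) passes to the limit.

For general signals, take refining finite interval partitions that generate the Borel sets. By martingale convergence, the three forecasts converge almost surely to $x_1,x_2,y$. The function $f_{1/2}$ is continuous except at two report pairs of probability zero. Fatou's lemma gives (1). ∎

**Lower bound analysis.** One family of instances proves both optimality and uniqueness.

**Theorem 3.7.** *Let $\Pi_0$ be the class of CI structures with states $\{0,1\}$, and let $f$ be any aggregator.*

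1. *Some structure in $\Pi_0$ gives $f$ regret at least $r$ under the zero-one loss. Hence $\min_f\mathcal R_\Pi[f]=3-2\sqrt2$ for every class $\Pi$ between $\Pi_0$ and $\Pi_{\rm AF}$.*
2. *If $\mathcal R_{\Pi_0}[f]\le r$, then $f=f_{1/2}$ at every pair of reports in $(0,1)^2$ whose odds ratio lies in $[r,1/r]$.*

*Proof.* Fix reports $x_1,x_2$ with odds $o_1,o_2$ satisfying $r\le o_1/o_2\le1/r$. Let $g=\sqrt{o_1o_2}$, so that $o_i\ge\kappa g$ for both experts. Use the following structure.

| State | Prior | Probability that expert $i$ sees $s_H$ | Probability that expert $i$ sees $s_L$ |
|---|---|---|---|
| $0$ | $1/(1+\kappa g)$ | $\kappa g/o_i$ | $1-\kappa g/o_i$ |
| $1$ | $\kappa g/(1+\kappa g)$ | $1$ | $0$ |

On seeing $s_H$, expert $i$ reports $x_i$. In state $0$, both see $s_H$ with probability $r$.

For $t\in(0,1)$, consider the proper loss
$$\ell_t(x,\omega)=(1-t)\,\omega\,\mathbf 1\{x\le t\}+t\,(1-\omega)\,\mathbf 1\{x>t\},$$
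and let $\xi=g(1-t)/t$. If $f(x_1,x_2)\le t$, the profile $(s_H,s_H)$ alone gives
$$\frac{\mathrm{Reg}}{\mathrm{Stake}}\ge\frac{\kappa\xi-r}{\kappa\xi+1}.\tag{12}$$
The right side is strictly increasing in $\xi$ and equals $r$ at $\xi=1$. If instead $f(x_1,x_2)>t$, exchanging the roles of the two states gives (12) with $1/\xi$ in place of $\xi$.

For part 1, take $g=1$ and $t=1/2$. The zero-one loss is $2\ell_{1/2}$, and its stake is $1$. The matching upper bound is Theorem 3.2.

For part 2, suppose that $f(x_1,x_2)\ne f_{1/2}(x_1,x_2)$, and choose $t$ strictly between these values. The applicable version of (12) then exceeds $r$. ∎

As in Chen, Peng and Tang, aggregators here are deterministic. For randomized aggregators, the instances of part 1 give the lower bound $r/2$.

## 4 Blackwell-Ordered and General Information Structures

### 4.1 Blackwell-Ordered Information Structures

A structure is Blackwell-ordered if one expert's signal is sufficient for the pair, so that $y$ equals that expert's report. The aggregator does not know which expert this is. Such structures need not be affiliated, but the same rule is optimal.

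**Corollary 4.1.** *Over Blackwell-ordered structures with arbitrary state spaces, the minimax value is $3-2\sqrt2$, and $f_{1/2}$ attains it.*

*Proof.* Suppose that $y=x_2$, and condition on $s_1$. In the conditional structure, give expert 1 a constant signal and expert 2 the signal $x_2$. The reports and $y$ are unchanged. This structure is affiliated, because $\Pr[\omega=1\mid s_1,x_2]=x_2$ increases with $x_2$. Apply Theorem 3.2 and average over $s_1$.

For the lower bound, use the proof of Theorem 3.7 with $o_1=\kappa$, $o_2=1/\kappa$ and $t=1/2$. In each of the two resulting structures, one expert is uninformed, so both structures are Blackwell-ordered. ∎

### 4.2 General Information Structures

Once the state space is unrestricted, conditional independence alone gives the aggregator no advantage over following a single expert.

**Proposition 4.2.** *The minimax value is $1/2$ both over all structures and over CI structures with four unknown states. The rule $f(x_1,x_2)=x_1$ attains it.*

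*Proof.* **Upper bound.** Propriety gives
$$\bar\ell(x_1,x_1)\le\tfrac12\big(\bar\ell(0,x_1)+\bar\ell(1,x_1)\big).$$
So the rule's expected loss is at most $\frac12\mathbb E[\ell(\omega,\omega)+\ell(1-\omega,\omega)]$. The benchmark's expected loss is at least $\mathbb E[\ell(\omega,\omega)]$. The difference is at most half the stake.

**Lower bound.** For small $\varepsilon>0$, let $\theta$ be uniform on $\{0,\varepsilon,1-\varepsilon,1\}$. Expert 1 learns whether $\theta\in\{0,1\}$, and expert 2 learns whether $\theta\in\{0,1-\varepsilon\}$. This is a perturbation of the parity example of Arieli et al. (2018).

The signals are functions of $\theta$, so they are CI, and together they reveal $\theta$. Expert 1 always reports $1/2$, while expert 2 reports $(1\pm\varepsilon)/2$. Under the zero-one loss, every aggregator therefore errs with probability at least $(1-\varepsilon)/2$. The benchmark errs with probability $\varepsilon/2$. Let $\varepsilon\to0$. ∎

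## A Missing Proof in Section 2

*Proof of Lemma 2.3.* Let $C\subseteq[0,1]$ be an interval that contains $1$ but not $0$, and let $t$ be its left endpoint. Put
$$D_C(x,y)=(y-t)_+\mathbf 1\{x\notin C\}+(t-y)_+\mathbf 1\{x\in C\}.$$
We first show that
$$\mathbb E[D_C(f,y)]\le r\big(\mu D_C(0,1)+(1-\mu)D_C(1,0)\big).\tag{13}$$
For $t\in\{0,1\}$, the left side vanishes by hypothesis. For $t\in(0,1)$, apply (1) at thresholds decreasing to $t$ if $t\notin C$, and at thresholds increasing to $t$ if $t\in C$. Bounded convergence gives (13).

Now let $\sigma(x)=\ell(x,0)-\ell(x,1)$. The function $y\mapsto\bar\ell(y,y)=\min_x\bar\ell(x,y)$ is concave and Lipschitz, with supergradient $-\sigma(y)$. Hence $\sigma$ is nondecreasing, and with $C_z=\{v:\sigma(v)>z\}$,
$$\bar\ell(x,y)-\bar\ell(y,y)=\int_x^y\big(\sigma(v)-\sigma(x)\big)\,dv=\int_{\sigma(0)}^{\sigma(1)}D_{C_z}(x,y)\,dz .$$
Integrate (13), with $C=C_z$, over $z$. The left side becomes the regret, and the right side becomes $r$ times the stake. ∎

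## B Missing Proof in Section 3

*Proof of Lemma 3.6.* The left side is nonincreasing in $q$, and $\Psi(q,p)$ is nondecreasing for $q\ge\kappa$. So we may assume $q\le\kappa$. Write
$$h=h(p)\le p,\qquad k=p+r,\qquad Y_0=(rp^2/k)^{1/3},\qquad \beta=3kY_0/p=3(rk^2/p)^{1/3}.$$
By AM–GM, $2Y^3\ge3Y_0Y^2-Y_0^3$. The left side of the lemma is therefore at most
$$(h-\beta pq)Y^2-kY^4+qrp^2\le\frac{(h-\beta pq)_+^2}{4k}+qrp^2 .$$
It remains to prove $(h-\beta pq)_+^2\le4k\big[(\kappa-q)^2+p^2q^2\big]$.

Since $h\le p$, we have
$$h-\beta pq\le\frac h\kappa(\kappa-q)+\Big(\frac1\kappa-\beta\Big)_+pq .$$
By Cauchy–Schwarz, it suffices to show
$$\frac{h^2}r+\Big(\frac1\kappa-\beta\Big)_+^2\le4p+4r.\tag{14}$$

We use $1/\kappa<2.4143$ and $4r>0.686$. Since $k^2\ge4rp$, we have $\beta\ge3(4r^2)^{1/3}>1.47$. So the second term of (14) is always below $0.9$. There are three cases.

- **$p\le1/16$.** The function $k^2/p$ decreases on $(0,r]$, so $rk^2/p\ge16r(r+1/16)^2>0.15$ and $\beta>1.59$. The second term is then below $0.68<4r$. The first term is $p^2/r\le4p$.
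- **$1/16\le p\le\kappa$.** The convex function $p^2/r+0.9-4p-4r$ is negative at both endpoints, so it is negative throughout.
- **$p\ge\kappa$.** Put $\zeta=\kappa/p\in(0,1]$. Then $h^2/r=(2-\zeta)^2\le32/(27\zeta)<3p$. Also, $0.9<\kappa+4r\le p+4r$.

This proves (14) and the lemma. ∎
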